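# The Smoothed Complexity of Fair Clustering with Minimum Representation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for $k$-means can take exponentially many iterations, but it converges in polynomial time once the data are slightly perturbed. MiniReL, due to Lawless and Günlük, modifies Lloyd's algorithm so that each group holds a prescribed share of a prescribed number of clusters. In this paper we ask whether MiniReL inherits the smoothed guarantee, and we show that it does not. With $K$ clusters, two disjoint groups in $\mathbb R^3$ and Gaussian noise of inverse-polynomial size, there are with high probability initial centers from which it takes $2^{\Omega(\sqrt K)}$ iterations. We also prove that, for a fixed number of groups, $n$ points in $\mathbb R^m$ and noise $\sigma$, the expected length of the longest run is at most $m\sigma^{-2}n^{O(\sqrt K)}$. The two bounds agree up to a logarithmic factor in the exponent.

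**Key words:** Clustering, Smoothed Analysis, Lloyd's Algorithm, Fair Machine Learning

## 1. Introduction

Clusters often stand for bodies, such as voting districts, in which a group has influence only if its share passes a threshold. Lawless and Günlük (2024) model this with *minimum representation fairness* (MR-fairness): each group $g$ must make up an $\alpha$ fraction of at least $\beta_g$ clusters. Their algorithm, MiniReL, alternates between finding a cheapest fair assignment by integer programming and moving each center to the mean of its cluster. They prove that it terminates, because no partition can repeat.

Every iteration solves an NP-hard problem, so it matters how many iterations there are. The worst case is not informative, since it is already exponential for Lloyd's algorithm (Vattani 2011). The accepted explanation for the speed of Lloyd's algorithm is that its bad instances are destroyed by a small random perturbation. It is natural to ask whether this explanation survives the fairness constraint.

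We show that it does not, even for two groups that must win equally many clusters. A small movement of the centers can change which group is represented in a cluster, and the cluster must then trade a whole block of one group for a block of the other. If the two blocks have almost the same mean, the trade makes almost no progress. Other clusters, which never change during the run, can trim the blocks so that the noise in their means cancels to exponential precision. A run of length $3^L$ needs about $L$ blocks, each trimmed to about $L$ bits, and hence about $L^2$ clusters. Our upper bound shows that this accounting is essentially optimal.

### 1.1. Related Work

Smoothed analysis was introduced by Spielman and Teng (2004). For Lloyd's algorithm, Manthey and Röglin (2009) proved a bound polynomial in $n^{\sqrt K}$ and $1/\sigma$. Arthur, Manthey and Röglin (2011) improved it to a polynomial in $n$ and $1/\sigma$, valid for all initial centers. Both analyses use the fact that a point which changes cluster far from the bisector yields a large saving. This fails for MiniReL, where points are deliberately sent to farther centers. For $k$-means with size constraints, Borgwardt, Brieden and Gritzmann (2017) give a worst-case bound of $n^{O(Km)}$ iterations. We know of no earlier smoothed bound for MiniReL. Our upper bound borrows from Manthey and Röglin the device of fixing all but a few points and counting the partitions of the fixed ones.

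Closest to our lower bound is the work of Michel and Scott (2024) on local Max-Cut, and two of its ideas reappear here. Their superpolynomial smoothed lower bound for 3-FLIP cancels noise using the random subset sums of Lueker (1998). Their unperturbed construction for FLIP is a counter in which each level runs the next level three times, and our counter is a synchronous version of it. Long transients in synchronous threshold networks are classical (Goles and Martínez 1989). The new step is to make the fairness constraint simulate such a network on noisy points. In contrast to the 3-FLIP result, no unfavorable pivot rule is involved: every step of our run is the unique global optimum of its assignment problem.

### 1.2. Main Contributions

Our results are the following.

- We bound the smoothed number of iterations of MiniReL by $m\sigma^{-2}n^{O(\sqrt K)}$ for any fixed number of groups, which may overlap (Theorem 1). The proof applies to every constraint that depends only on the demographic counts of the clusters.
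- We prove a smoothed lower bound of $2^{\Omega(\sqrt K)}$ for two disjoint groups in $\mathbb R^3$ (Theorem 2). It holds under cluster statistical parity for every rational $\alpha\in(1/2,1)$, including the value $0.51$ used by Lawless and Günlük.
- We show that the same lower bound holds for their two-stage decomposition of the assignment step.

Section 2 describes the algorithm and the model. Sections 3 and 4 prove the upper and lower bounds. Two supporting proofs appear in the appendices.

## 2. MiniReL and the Smoothed Model

The input consists of points $x^1,\dots,x^n\in\mathbb R^m$, groups $X_g$, and a number of clusters $K$ with $2\le K\le n$. The *type* of a point is the set of groups that contain it, and $T$ denotes the number of types. A clustering $\mathcal C=(C_1,\dots,C_K)$ is a partition into nonempty sets.

**Definition 1 (MR-fairness).** Group $g$ is *$\alpha$-represented* in $C_k$ if $|C_k\cap X_g|\ge\alpha|C_k|$. A clustering is *MR-fair* if each group $g$ is $\alpha$-represented in at least $\beta_g$ clusters.

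For fixed centers $c_k$, the *fair minimum representation assignment* problem (FMRA) minimizes $\sum_{i,k}\|x^i-c_k\|^2z_{ik}$. Binary variables $z_{ik}$ assign each point to one cluster, subject to cardinality bounds whose lower bound is at least 1. Binary variables $y_{gk}$ satisfy $\sum_k y_{gk}\ge\beta_g$, and $y_{gk}=1$ forces $\sum_{x^i\in X_g}z_{ik}\ge\alpha\sum_i z_{ik}$.

An iteration of MiniReL solves the FMRA and replaces each center by the centroid of its cluster. The algorithm stops when this replacement does not lower the cost, that is, when no center moves. Lawless and Günlük also consider two variants.

- The *two-stage* variant chooses $y$ in each iteration by solving the *group representation problem* (GRP), which is the FMRA with $z_{ik}\in[0,1]$. It then solves the FMRA with this $y$ fixed.
- The *pre-fixed* variant chooses $y$ once and solves every FMRA with that $y$.

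**Definition 2 (Smoothed model).** An adversary chooses $n$ points in $[0,1]^m$ and their groups. Each point then receives independent noise $\mathcal N(0,\sigma^2I)$, where $0<\sigma\le1$. We write $\mathrm{Iter}$ for the largest number of iterations on the perturbed data, over all initial centers and all choices among optimal assignments.

For Lloyd's algorithm, the expectation of this quantity is polynomial in $n$, $m$ and $1/\sigma$ (Arthur, Manthey and Röglin 2011).

## 3. An Upper Bound on the Number of Iterations

**Theorem 1.** *For MiniReL and for its pre-fixed variant,*
$$\mathbb E[\mathrm{Iter}]\le m\,\sigma^{-2}\,n^{O((1+T/m)\sqrt K)},$$
*where the implied constant is absolute.*

We use only that each iteration optimizes over one fixed family of clusterings, and that membership in this family depends only on the number of points of each type in each cluster.

Let $\mathcal C^t$ be the clustering of iteration $t$, let $c^t_k$ be its centroids, and let $\Phi_t$ be its $k$-means cost. Since $\mathcal C^{t-1}$ is feasible in iteration $t\ge2$,
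$$\Phi_{t-1}-\Phi_t\ \ge\ \sum_k|C_k^t|\,\|c_k^t-c_k^{t-1}\|^2.\tag{1}$$
In particular, the clusterings before the last iteration are distinct. We show that a long stretch with little progress forces many independent linear combinations of the points to be small, and that these combinations have a short description.

### 3.1. Counting Optimal Assignments

Let $A$ be a set of cluster indices. An assignment of some of the points to $A$ is *regular* if there are vectors $c_k$ and numbers $\pi_{\tau k}$, for $k\in A$ and types $\tau$, with two properties. Each assigned point $x$ of type $\tau$ goes to a minimizer of $\pi_{\tau k}-2\langle c_k,x\rangle$ over $A$. Moreover, at most $|A|(m+T)$ of these points have more than one minimizer. Deleting points preserves regularity.

**Lemma 1.** *(i) A fixed set of at most $n$ points has at most $n^{4|A|(m+T)}$ regular assignments to $A$. (ii) Almost surely, for every run, every $t\ge2$ and every $A$, the clusters $(C_k^t)_{k\in A}$ form a regular assignment.*

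*Proof.* Put $D=|A|(m+T)$.

(i) The comparisons between scores define $h\le n\binom K2$ hyperplanes in the parameter space $\mathbb R^D$. These have at most $(2h+1)^D\le n^{3D}$ sign patterns. A pattern determines the assignment up to at most $K^D$ choices for the tied points.

(ii) The assignment of type $\tau$ is optimal for the transportation problem with the same cluster counts. Linear programming duality gives the numbers $\pi_{\tau k}$, with $c_k=c_k^{t-1}$. These centers are almost surely distinct, being centroids of disjoint sets.

It remains to bound the ties. Fix $D+1$ points and a pair of indices in $A$ for each. Consider the triples (data, $c$, $\pi$) with distinct centers for which these $D+1$ ties hold. Each equation involves its own data point and has nonzero gradient in it. The triples therefore form a manifold of dimension $nm+D-(D+1)$, whose projection to the data has measure zero. There are finitely many such choices. ∎

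### 3.2. Slow Runs Have Short Witnesses

Put $r=\lceil\sqrt K\rceil+4$ and $Q=n^{2r}$. For clusterings $\mathcal C,\mathcal B$, define
$$u_k(\mathcal C,\mathcal B)=\mathbf 1_{C_k}/|C_k|-\mathbf 1_{B_k}/|B_k|\in\mathbb R^n.$$
If $X$ is the $m\times n$ data matrix, then $Xu_k$ is the difference between the two $k$-th centroids.

**Definition 3 (Witness).** An *$\varepsilon$-witness* consists of clusterings $\mathcal B,\mathcal B^*,\mathcal B^1,\dots,\mathcal B^r$ and indices $k_1,\dots,k_r$ such that:

(a) $\mathcal B$ and $\mathcal B^*$ are regular;

(b) each $\mathcal B^j$ either equals $\mathcal B^*$, or agrees with $\mathcal B$ outside a set of at most $2r$ clusters on which it is regular;

(c) the vectors $u^j=u_{k_j}(\mathcal B^j,\mathcal B)$ are linearly independent and satisfy $\|Xu^j\|\le\varepsilon$.

**Lemma 2.** *Suppose Lemma 1(ii) holds and there is no $\varepsilon$-witness. If $t_0\ge2$ and the run continues beyond iteration $t_0+Q$, then $\Phi_{t_0}-\Phi_{t_0+Q}\ge\varepsilon^2/Q$.*

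*Proof.* Let $\mathcal B=\mathcal C^{t_0}$. Let $V_t$ be the span of all $u_k(\mathcal C^{t'},\mathcal B)$ with $t_0\le t'\le t$.

Suppose $\dim V_{t_0+Q}<r$. Then fewer than $r$ coordinates determine every vector in this space. Each clustering in the stretch is then determined by the index and size of the cluster containing each of the corresponding points. This allows at most $n^{2r-2}$ clusterings, whereas there are $Q+1$. So there is a first time $t^*\le t_0+Q$ with $\dim V_{t^*}\ge r$.

For $t_0\le t<t^*$, consider the matrix with rows $u_k(\mathcal C^t,\mathcal B)$. Its rank is less than $r$, and each column has at most two nonzero entries. Every nonzero row has a nonzero entry in some column of a column basis. Hence $\mathcal C^t$ differs from $\mathcal B$ in at most $2r$ clusters.

Take $\mathcal B^*=\mathcal C^{t^*}$ and $r$ independent vectors among the generators of $V_{t^*}$. Conditions (a) and (b) hold, so one of these vectors has $\|Xu^j\|>\varepsilon$. Thus some center travels more than $\varepsilon$ in at most $Q$ iterations. The claim follows from (1) and the Cauchy–Schwarz inequality. ∎

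**Lemma 3.** *An $\varepsilon$-witness exists with probability at most $(W\varepsilon/\sigma)^{rm}$, where $W=n^{O(r(1+T/m))}$.*

*Proof.* Every witness has a set $I$ of $r$ points on which $u^1,\dots,u^r$ form a nonsingular matrix $U$. Fix one of the at most $n^r$ sets $I$, and condition on the points outside $I$.

We list the candidates using only the conditioned points. By Lemma 1(i), each of $\mathcal B$ and $\mathcal B^*$ has at most $n^{4K(m+T)}$ possible restrictions outside $I$, and at most $n^r$ on $I$. Given these two clusterings, each pair $(\mathcal B^j,k_j)$ has $n^{O(r(m+T))}$ possibilities. Indeed, unless $\mathcal B^j=\mathcal B^*$, it is specified by at most $2r$ clusters, a regular assignment of their points outside $I$, and an assignment of $I$. Since $K\le r^2$, the list has length $n^{O(r^2(m+T))}$.

Fix a candidate with $U$ nonsingular. Each row of $U$ becomes integral after multiplication by an integer at most $n^2$, so $|\det U|\ge n^{-2r}$. The points of $I$ are still independent Gaussians. Hence $(Xu^1,\dots,Xu^r)$ has density at most $(n^2/(\sigma\sqrt{2\pi}))^{rm}$. Condition (c) confines it to a set of volume at most $(2\varepsilon)^{rm}$. A union bound completes the proof. ∎

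*Proof of Theorem 1.* Let $Y=\sum_i\|x^i\|^2\ge\Phi_1$, and let $\varepsilon_*$ be the infimum of those $\varepsilon$ that have a witness. Lemma 2 gives
$$\mathrm{Iter}\le3+Q+Q^2Y\varepsilon_*^{-2}.$$
Since $rm\ge5$, Lemma 3 gives $\Pr[\varepsilon_*<\varepsilon]\le(W\varepsilon/\sigma)^5$. Integrating yields $\mathbb E[\varepsilon_*^{-4}]\le5(W/\sigma)^4$. Also $\mathbb E[Y^2]\le10n^2m^2$. The Cauchy–Schwarz inequality now gives the theorem. ∎

## 4. A Superpolynomial Lower Bound for Two Groups

For two disjoint groups, $\alpha>1/2$ and even $K$, cluster statistical parity means $\beta_{\rm red}=\beta_{\rm blue}=K/2$. In this section the cardinality bounds are $1$ and $n$, and constants may depend on $\alpha$.

**Theorem 2.** *Fix a rational $\alpha\in(1/2,1)$. For every large $L$ there are $n=\Theta(L^5)$ red and blue points in $[0,1]^3$ and an even $K=\Theta(L^2)$ with the following property. Under cluster statistical parity and noise $\sigma=n^{-6}$, with probability $1-e^{-\Omega(L)}$,*
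$$\mathrm{Iter}\ge3^L=2^{\Omega(\sqrt K)}.$$
*This holds for MiniReL and for its two-stage variant. Every assignment problem along the long run has a unique optimum.*

On these instances Theorem 1 gives $\mathbb E[\mathrm{Iter}]\le2^{O(\sqrt K\log K)}$ for MiniReL. The power of $K$ in the exponent is therefore optimal in both theorems.

We first describe a counter and express it as a threshold network. We then build clusters that simulate the network, and finally cancel the noise. Fix an integer $\mu\ge\max\{100,4/(1-\alpha)\}$ and put $\Gamma=8+3\mu$.

### 4.1. A Counter on the Cubic Lattice

The nodes of the counter are points of $\mathbb Z^3$. They are joined by signed *arcs* and signed *gate edges*, all of which are lattice edges. Signs are positive unless stated otherwise.

For $0\le\ell\le L$, level $\ell$ contains the path $v_1^\ell\to\dots\to v_6^\ell$, where $v_j^\ell=(j,0,2\ell)$. For $\ell\ge1$, put $p^\ell=(3,1,2\ell)$ and $q^\ell=(4,-1,2\ell)$. In the plane at height $2\ell$, add
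$$v_1^\ell\to(1,1)\to(2,1)\to p^\ell,\qquad v_3^\ell\to p^\ell\ \text{(negative)},\qquad v_5^\ell\to(5,1)\to(4,1)\to p^\ell,$$
$$q^\ell\to(3,-1)\to(2,-1),\qquad q^\ell\to(5,-1)\to(6,-1).$$
Through the plane at height $2\ell-1$, add
$$p^\ell\to(3,1)\to(2,1)\to(1,1)\to(1,0)\to v_1^{\ell-1},$$
$$v_6^{\ell-1}\to(6,0)\to(5,0)\to(4,0)\to(4,-1)\to q^\ell.$$
For $\ell\ge1$ and $j=2,4,6$, the node $v_j^\ell$ is *gated*. A gate edge joins it to its *gate* $(j,-1,2\ell)$, and this edge is negative for $j=4$. There are $R=24L+6$ nodes, and the arcs form an acyclic graph.

Each node has a spin $s_v\in\{\pm1\}$. All spins are updated simultaneously, as follows.

- The *source* $v_1^L$ keeps its spin.
- A gated node copies its parent if the parent's spin equals the signed spin of its gate. Otherwise it keeps its spin.
- Every other node takes the majority of the signed spins of its one or three parents.

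Let $s^0$ be $+1$ at the source and $-1$ elsewhere, and let $s^t$ be the state after $t$ updates.

**Lemma 4.** *(i) $s^{t+1}\ne s^t$ for $0\le t<3^L$. (ii) Whenever a gated node disagrees with its parent in $s^t$, it agrees with its child, if it has one.*

*Proof Sketch.* Each of $v_1^\ell,v_3^\ell,v_5^\ell$ reverses all lower levels, and the gated node after it waits until they have finished. The full proof is in Appendix A.

### 4.2. The Counter as a Threshold Network

The $k$-means objective produces only networks of a special form, in which every node also resists changing its own spin. Let $\kappa\in[0,\mu/12]$, and let $d_e\in\mathbb R^3$ be an arbitrary unit vector for each lattice edge $e$. Given numbers $\gamma_{ve}$ for the six lattice edges at each node $v$, define
$$\Delta_v=\sum_{e\ni v}\gamma_{ve}^2+\kappa\Big\|\sum_{e\ni v}\gamma_{ve}d_e\Big\|^2,\qquad F_v(s)=\Delta_vs_v+\sum_{e=\{u,v\}}\gamma_{ue}\gamma_{ve}s_u,\tag{2}$$
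where the last sum is over nodes $u$ adjacent to $v$ in the lattice.

**Lemma 5.** *There are numbers with $|\gamma_{ve}|\le\Gamma^R$ such that $s_v^{t+1}F_v(s^t)\ge1$ for all $v$ and $t$.*

*Proof.* Number the nodes by $h(v)\in\{1,\dots,R\}$ so that $h$ decreases along arcs. In increasing order of $h$, we define $\gamma_{ve}$ and a weight $w_v$.

- On an arc into $v$, put $\gamma_{ve}=\Gamma^{h(v)}$. For the source, use this value on the unused edge toward $(0,0,2L)$.
- On an arc from $v$ to $u$, put $\gamma_{ve}=\operatorname{sign}(e)\,w_u\Gamma^{-h(u)}$.
- On a gate edge, put $\gamma_{ve}=\operatorname{sign}(e)$ if $v$ is gated, and $\gamma_{ve}=1$ otherwise.
- On every other edge, put $\gamma_{ve}=0$.

Let $O_v$ be the sum of $w_u$ over the children $u$ of $v$. Put $w_v=\Delta_v+O_v$ if $v$ is gated, and $w_v=\Delta_v+O_v+2$ otherwise.

We claim that $w_v\le\Gamma^{2h(v)+1}$. If this holds for the children of $v$, then $|\gamma_{ve}|\le\Gamma^{h(v)}$ and $O_v\le6\Gamma^{2h(v)-1}$. Also $\Delta_v\le(6+36\kappa)\Gamma^{2h(v)}\le(\Gamma-2)\Gamma^{2h(v)}$. The claim follows by induction, and so does the bound on $\gamma$.

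In (2), an arc into $v$ has coupling $\operatorname{sign}(e)w_v$ and a gate edge has coupling $\operatorname{sign}(e)$. Each node meets at most one gate edge. We check the three kinds of node.

At the source, $\Delta_v\ge\Gamma^{2h(v)}\ge O_v+1$, so $s_vF_v\ge1$.

At any other ungated node, the parents contribute at least $w_v$ in the direction of their signed majority. The remaining terms have total size at most $\Delta_v+O_v+1=w_v-1$.

If a gated node agrees with its parent, then $s_vF_v\ge\Delta_v+w_v-O_v-1=2\Delta_v-1\ge1$. If it disagrees, then by Lemma 4(ii) the terms of the node, its parent and its child cancel exactly. So $F_v$ equals the signed spin of the gate, which in this case is the new spin of $v$. ∎

From now on we use two copies of the counter, the second translated by $(10,0,0)$ and started from $-s^0$. We again write $s^t$ for the joint state. The update rules and $F_v$ are odd, so Lemma 5 applies to each copy, and
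$$\sum_v s_v^t=0\quad\text{for all }t.\tag{3}$$

### 4.3. The Clustering Instance

Let $N=C_0L$ for a large integer constant $C_0$ such that $N_0=12N(1-\alpha)/(2\alpha-1)$ is an integer. Put $H=\mu N$, $M=N^3$ and $\theta=n^{-3}$, where $n$ is the number of points defined below. There are three kinds of cluster: switches, latches and hubs.

**Switches.** Each node $v$ has a switch, with $N_0$ red and $N_0$ blue *anchor* points at $4v$.

**Ports and sites.** Each node $v$ has six *ports* $(v,e)$, one for each lattice edge $e=\{v,v+a\}$. Put $o=4v+a$, and let $\nu_1,\dots,\nu_{8N}$ be equally spaced unit vectors orthogonal to $a$. The port has one data point, called a *site*, at each position
$$o-\theta a+\nu_j/100.$$
The sites form $4N$ antipodal pairs. Color $2N$ pairs red and $2N$ pairs blue, and arrange the pairs of each color into $N$ *couples*.

**Latches.** Each site has its own latch, with $M$ anchors of the site's color at
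$$o+\frac{\nu_j}{100}+\Big(1+\frac1{2M}\Big)\rho\,\frac{3a+4\nu_j}{5},\qquad\rho=\sqrt{1+10^{-4}}.$$

**Hubs.** Each lattice edge $e=\{v,v+a\}$ meeting a node $v$ has a hub, with nominal center $h_e=4v+2a$. If $e$ has two ports, the hub has $H-4N$ anchors at $h_e$. If it has one port, the hub has $H-2N$ anchors at $h_e+2N(1+\theta)a/(H-2N)$. Hub anchors are red in the first copy and blue in the second.

Thus $K=\Theta(LN)$ is even and $n=\Theta(LN^4)$. The instance lies in a cube of side $O(L)$. Rescaling to $[0,1]^3$ does not affect the algorithm, so we keep the present coordinates. In them the noise has standard deviation $\hat\sigma\in[n^{-6},n^{-5}]$.

A *setting* $\lambda$ selects one pair from every couple. The selected sites are *latched* and the others are *free*.

**Definition 4 (Canonical clustering).** For a setting $\lambda$ and spins $s$, the clustering $\mathcal C(\lambda,s)$ sends every anchor to its own cluster and every latched site to its own latch. At a port $(v,e)$ with $s_v=+1$, the free red sites go to hub $e$ and the free blue sites go to switch $v$. If $s_v=-1$, the colors are exchanged.

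In a canonical clustering every hub has size $H$ and every switch has size $H'=2N_0+12N$. By the choice of $N_0$, one color makes up exactly an $\alpha$ fraction of each switch. Hubs and latches $\alpha$-represent the color of their anchors, and half of them are red. Hence $\mathcal C(\lambda,s)$ is MR-fair whenever $\sum_vs_v=0$.

Without noise, the $2N$ free sites of either color at a port have centroid $o-\theta a$. The switches and hubs therefore have centroids exactly $4v$ and $h_e$, for all $\lambda$ and $s$.

**Lemma 6.** *Suppose the noise moves every point by at most $n^{-4}$, and fix the centers at the centroids of $\mathcal C(\lambda,s)$. Then every feasible assignment of the GRP either equals some $\mathcal C(\lambda,s')$ or costs strictly more than some $\mathcal C(\lambda,s')$.*

*Proof.* Call a pair (point, cluster) *permitted* if it occurs in $\mathcal C(\lambda,s')$ for some $s'$.

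*Step 1: without noise, every non-permitted pair costs at least $1/n$ more than each permitted pair of the same point.* Replacing $\theta$ by $0$ changes each cost by $O(L\theta)$. So it suffices to prove a gap of $\Omega(N^{-3})$ when $\theta=0$.

A site is then at distance $\rho$ from its switch and its hub. Its distance from the center of its own latch is $\rho(1+\frac1{2M})$ if it is free, and $\rho(1-\frac1{2M+2})$ if it is latched.

Another latch $j'$ of the same port has center $o+b_1a+b_2\nu_{j'}$ with $b_2\ge1/2$. Its squared distance from site $j'$ is $\rho^2\pm O(1/M)$. Its squared distance from site $j$ is larger by $b_2(1-\langle\nu_j,\nu_{j'}\rangle)/50=\Omega(N^{-2})$.

Every latch center is within $0.02$ of $4v'+(8a'+4\nu')/5$, where $v',a'$ describe its port and $\nu'\perp a'$ is a unit vector. For any other port, this point differs from $o$ by at least $7/5$ in some coordinate. All other switch and hub centers are at distance at least $2$ from $o$. This proves the gap for sites.

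The same coordinates show that all centers are $\Omega(1/N)$ apart, and that each switch or hub center is at least $1/2$ from every other center. Latch anchors are within $O(1/M)$ of their own center, and the other anchors are within $0.03$. This proves the gap for anchors.

*Step 2: the fairness constraint selects the spins.* Let $(y,z)$ be feasible for the GRP. Every cluster has mass at least 1 and $\alpha>1/2$, so $y$ designates at most one color per cluster. Since $\beta_{\rm red}+\beta_{\rm blue}=K$, it designates exactly one. Put $s'_v=+1$ if switch $v$ is designated blue, and $s'_v=-1$ otherwise.

The mass that $z$ places differently from $\mathcal C(\lambda,s')$ has three parts:

- mass $\omega$ on non-permitted pairs;
- mass $\zeta$ of free sites sent to their hub instead of their switch;
- mass $\psi$ of free sites sent to their switch instead of their hub.

Consider a switch designated red that receives non-permitted mass $\omega_v$. Its red mass is at most $N_0+12N+\omega_v$. Its blue mass is therefore at most
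$$\tfrac{1-\alpha}{\alpha}(N_0+12N+\omega_v)\le N_0+\omega_v.$$
So its contribution to $\psi$ is at most $\omega_v$ plus the mass of its blue anchors sent elsewhere. The same holds with the colors exchanged. Summing over switches gives $\psi\le2\omega$.

Without noise, a free site costs exactly $4\theta$ more at its hub than at its switch. Hence the cost of $z$ exceeds that of $\mathcal C(\lambda,s')$ by at least
$$\omega/n+4\theta(\zeta-\psi)\ge\theta(\omega+\zeta+\psi).$$
The noise changes each cost coefficient by $O(Ln^{-4})=o(\theta)$. The excess thus remains positive unless $\omega=\zeta=\psi=0$. ∎

### 4.4. Canceling the Noise via Subset Sums

The next lemma is a three-dimensional form of Lueker's theorem; see also Becchetti et al. (2022).

**Lemma 7.** *There is a constant $c_0>0$ with the following property. If $\xi_1,\dots,\xi_N$ are independent standard Gaussians in $\mathbb R^3$, then with probability $1-e^{-\Omega(N)}$ every $x$ with $\|x\|\le c_0N$ is within $2^{-c_0N}$ of a subset sum of the $\xi_i$.*

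*Proof.* See Appendix B.

*Proof of Theorem 2.* Fix a port and a color, and consider the total noise on their $2N$ free sites. For a fixed default setting, its norm is at most $c_0\hat\sigma N$ with probability $1-e^{-\Omega(N)}$. Changing the choice in one couple adds an $\mathcal N(0,4\hat\sigma^2I)$ vector, and these $N$ vectors are independent. By Lemma 7, with probability $1-e^{-\Omega(N)}$ the total can be brought within
$$\eta=2\hat\sigma\,2^{-c_0N}$$
of every target of norm at most $\hat\sigma$. With probability $1-e^{-\Omega(L)}$, this holds for all ports and colors, and the hypothesis of Lemma 6 holds as well. Fix such an outcome.

*Choosing the setting.* For a switch or hub $k$, let $\bar c_k$ be its centroid in a canonical clustering when the noise on the free sites is omitted. This point depends on neither $\lambda$ nor $s$. A hub $e$ has at most two ports, so there is a unit vector $d_e\in\mathbb R^3$ with
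$$\langle d_e,\bar c_e-\bar c_v\rangle=0\quad\text{for each port }(v,e).\tag{4}$$
Apply Lemma 5 with these vectors and $\kappa=H/H'\le\mu/12$. Put $\delta=\hat\sigma\Gamma^{-R}$ and $b_{ve}=\delta\gamma_{ve}d_e$, so that $\|b_{ve}\|\le\hat\sigma$.

Choose $\lambda$ so that, at every port, the total noise is within $\eta$ of $b_{ve}$ on the free red sites and within $\eta$ of $-b_{ve}$ on the free blue sites. The coordinate sums of the hubs and switches of $\mathcal C(\lambda,s)$ are then
$$S_e(s)=H\bar c_e+\sum_{v\in e}s_vb_{ve}+O(\eta),\qquad S_v(s)=H'\bar c_v-s_v\sum_{e\ni v}b_{ve}+O(\eta).\tag{5}$$

*One iteration is one update.* Fix the centers at the centroids $c_k(s)$ of $\mathcal C(\lambda,s)$. Neither the cluster sizes nor the latches depend on the spins. Up to terms independent of $s'$, the cost of $\mathcal C(\lambda,s')$ is therefore $-2\sum_k\langle S_k(s'),c_k(s)\rangle$, summed over the $O(L)$ switches and hubs. By (5), again up to terms independent of $s'$, this equals
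$$-2\sum_vs'_v\sum_{e\ni v}\big\langle b_{ve},\,c_e(s)-c_v(s)\big\rangle+O(L^2\eta).$$
Now substitute $c_e(s)=S_e(s)/H$ and $c_v(s)=S_v(s)/H'$. The terms in $\bar c$ vanish by (4). Comparing the remaining terms with (2), we obtain
$$-\frac{2\delta^2}{H}\sum_vs'_vF_v(s)+O(L^2\eta).\tag{6}$$

Take $C_0$ so large that $2^{c_0N}\ge\Gamma^{3R}$. Since $H$ and $1/\hat\sigma$ are polynomial in $L$, the error in (6) is $o(\delta^2/H)$. For $s=s^t$, Lemma 5 shows that $s^{t+1}$ beats every other $s'$ in the main term by at least $4\delta^2/H$. So $\mathcal C(\lambda,s^{t+1})$ is the unique cheapest canonical clustering with setting $\lambda$.

This clustering is MR-fair by (3). By Lemma 6, it is the unique optimum of the GRP. Being integral, it is also the unique optimum of the FMRA, with or without the resulting $y$ fixed.

*Length of the run.* Start either algorithm from the centroids of $\mathcal C(\lambda,s^0)$. Iteration $t$ then produces $\mathcal C(\lambda,s^t)$. If no center moved in that iteration, uniqueness would give $s^{t+1}=s^t$. By Lemma 4(i), this cannot happen for $t<3^L$. ∎

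## 5. Conclusion

Minimum representation constraints remove the polynomial smoothed guarantee of Lloyd's algorithm, already for two groups in three dimensions. For a fixed number of groups, a subexponential guarantee remains, and the power $\sqrt K$ in its exponent is optimal.

The long runs of Theorem 2 start from centers chosen after the noise is drawn. They rule out a polynomial bound that covers all initializations, but they do not show that random or warm starts are slow. They also rely on changes to the variables $y$, so it remains open whether the pre-fixed variant has polynomial smoothed complexity.

## Appendix A. Proof of Lemma 4

Let *block* $\ell$ consist of the nodes at height at most $2\ell$. The other nodes influence it only through $v_1^\ell$. If all spins in the block are equal, they stay so as long as $v_1^\ell$ does not change.

We prove the following claim by induction, together with its version for opposite signs. Suppose that $v_1^\ell$ is $+$, that the rest of block $\ell$ is $-$, and that $v_1^\ell$ keeps its spin until $v_6^\ell$ has changed. Then $v_6^\ell$ first changes after at least $3^\ell$ steps, and at that moment the whole block is $+$. Moreover, no gated node of the block changes in the same step as its parent.

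For $\ell=0$ the spin travels along the path in five steps. For $\ell\ge1$ we omit the superscript $\ell$ and distinguish three phases. In each phase, $p$ keeps its new spin until the response of block $\ell-1$ has reached $q$, so the induction hypothesis applies.

1. Node $v_2$ waits, because its gate is $-$. The change of $v_1$ reaches $p$, whose signed inputs become $(+,+,-)$. So $p$, block $\ell-1$ and $q$ turn $+$, in this order. Two steps after $q$, the gates of $v_2$ and $v_6$ turn $+$. Then $v_2$ turns $+$, followed by $v_3$.
2. Node $v_4$ waits, because its gate $q$ has signed spin $-$. The inputs of $p$ are now $(+,-,-)$. So $p$, block $\ell-1$ and $q$ turn $-$. One step after $q$, node $v_4$ turns $+$. In the next step $v_5$ turns $+$, and simultaneously the gate of $v_6$ turns $-$.
3. Node $v_6$ therefore waits. The inputs of $p$ become $(+,-,+)$. So $p$, block $\ell-1$, $q$ and the two paths leaving $q$ turn $+$. Finally $v_6$ turns $+$, and the whole block is $+$.

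Block $\ell-1$ is reversed three times, and each gated node changes strictly after its parent. This proves the claim.

Taking $\ell=L$ gives (i), since a state with $s^{t+1}=s^t$ would never change again. For (ii), suppose a gated node disagrees with its parent at time $t\ge1$. It did not change at time $t$, since otherwise its parent would have changed in the same step. Its child copies it with a delay of one step, so the two agree. At time $0$ the statement is immediate. ∎

## Appendix B. Proof of Lemma 7

We use half of the vectors for a coarse approximation and half for a fine one. The second part follows the volume-growth argument of Lueker (1998) and da Cunha et al. (2022). Let $\Omega_0$ be the ball of radius 2 about the origin. The constants $c_1,c_2,c_3$ below are positive and absolute.

*Coarse approximation.* With probability $1-e^{-\Omega(N)}$, the first half contains at least $c_1N$ vectors within $1/10$ of each of the six signed coordinate vectors. If $\|x\|\ge2$, some signed coordinate vector $a$ satisfies $\langle x,a\rangle\ge\|x\|/\sqrt3$, and then $\|x-a\|\le\|x\|-1/4$. Subtracting an unused vector near $a$ thus lowers the norm by more than $1/10$. So every $x$ with $\|x\|\le c_1N/10$ can be brought into $\Omega_0$.

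*Fine approximation.* Renumber the second half as $\xi_1,\xi_2,\dots$. Let $E_0$ be the ball of radius $\varepsilon<1$ about the origin, and put
$$E_i=\Omega_0\cap\big(E_{i-1}\cup(E_{i-1}+\xi_i)\big),\qquad p_i=\operatorname{vol}(E_i)/\operatorname{vol}(\Omega_0).$$
Every point of $E_i$ is within $\varepsilon$ of a subset sum.

Condition on the past and write $p=p_{i-1}<1$. The Gaussian density is bounded below on $\Omega_0-\Omega_0$, so
$$\mathbb E[p_i-p]=\frac1{\operatorname{vol}(\Omega_0)}\int_{\Omega_0\setminus E_{i-1}}\Pr[x-\xi_i\in E_{i-1}]\,dx\ \ge\ 2c_2\,p(1-p).$$
Also $0\le p_i-p\le\min\{p,1-p\}\le2p(1-p)$. Hence, with conditional probability at least $c_2/2$, the increment is at least $c_2p(1-p)$. In that event the odds $p/(1-p)$ grow by a factor of at least $1+c_2$.

The odds never decrease. By a Chernoff bound, with probability $1-e^{-\Omega(N)}$ they grow in total by a factor of at least $2^{c_3N}$, where $c_3$ does not depend on $\varepsilon$.

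Take $\varepsilon=2^{-c_3N/7}$. Since $p_0=\varepsilon^3/8$, the final set misses at most an $8\varepsilon^4$ fraction of $\Omega_0$. A ball of radius $\varepsilon$ centered in $\Omega_0$ covers at least an $\varepsilon^3/64$ fraction, so for large $N$ it meets the final set. Every point of $\Omega_0$ is thus within $2\varepsilon$ of a subset sum of the second half. Combining the two halves proves the lemma with $c_0=\min\{c_1/10,\,c_3/8\}$. ∎
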